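# Endpoint Scaling Under Partial Control: Convergence in Continuous Time, Failure in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan, Turkay and Honnappa recast average-cost control of a Markov jump process as a self-transport problem, and propose a Sinkhorn-type iteration, endpoint scaling, for its entropic regularization. Their convergence result assumes in effect that every transition rate is controlled, which excludes scheduling. We settle the partially controlled case. In continuous time, with a step of at most the temperature divided by the maximal jump rate, the iteration converges to the optimal control whenever one exists. The state space may be infinite, and no stability condition or dual optimizer is needed. In discrete time the statement is false. We construct a countable model with bounded cost and a bounded dual optimizer in which, for every damping, the endpoint laws converge to the target while the controls stay away from the optimum. Hence Csiszár's theorem on alternating I-projections and the Darroch–Ratcliff theorem on generalized iterative scaling both fail on countable alphabets. Capping the update from above restores convergence for every convex, entropy-regularized transport problem on an arbitrary measurable space. Finally, a single scaling loop also optimizes the endpoint law, and so solves the average-cost problem up to an error of the order of the temperature.

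## 1. Introduction

### 1.1 Background and Motivation

The BAR-SOT method of Srinivasan, Turkay and Honnappa (2026), henceforth STH, seeks the cheapest way to steer a controlled jump process from a law $\pi$ back to $\pi$ in time $T$. Minimizing over $\pi$ gives $T$ times the optimal average cost. For the problem regularized at temperature $\varepsilon$, STH propose the iteration
$$
\psi_{k+1}=\psi_k+\eta\varepsilon\log\frac{\pi}{\rho_k}. \tag{1.1}
$$
Here $\rho_k$ is the terminal law under the policy that is optimal for the terminal reward $\psi_k$. Each step takes one backward and one forward solve.

When the controller can realize every Doob transform of the reference dynamics, (1.1) is Sinkhorn's algorithm. A scheduler cannot do this, because it cannot change arrival rates. STH (§7.5) therefore leave convergence open for partially controlled systems, which include both of their applications. They also observe (§5.1) that the obvious update of $\pi$ does not optimize anything. It was thus unknown whether scaling solves either the inner or the outer problem.

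We answer both questions.

- In Section 3 we cap the increment in (1.1) from above by a constant. The capped iteration converges to the optimum of any convex, entropy-regularized transport problem with finite value (Theorem 3.1). This covers Markov decision processes (MDPs) on Borel spaces and underactuated diffusions.
- In Section 4 we show that the cap is never active for continuous-time self-transport, so (1.1) itself converges (Theorem 4.1). We identify its limit when $\pi$ cannot be returned, show that our step restriction is necessary up to a constant, and characterize geometric convergence for finite models.
- In Section 5 we turn the outer problem into a fixed-endpoint problem and solve it by scaling (Theorem 5.1).
- In Section 6 we show that the cap cannot be dropped in general. In a one-step self-transport problem, every limit point of (1.1) is feasible and strictly suboptimal (Theorem 6.1).

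Section 7 concludes, and Appendix A contains the deferred proofs.

### 1.2 Literature Survey

**Alternating I-projections.** Csiszár (1975) proved that cyclic I-projections onto linear families on a finite alphabet converge to the I-projection onto their intersection. Generalized iterative scaling (Darroch and Ratcliff, 1972) is a special case (Csiszár, 1989), and Byrne (1993) treated its infeasible version. The qualitative convergence of (1.1) for finite discrete-time models belongs to this theory. On infinite spaces, the results we know of impose conditions on the iterates (Bhattacharya, 2006) or use the special structure of marginal constraints. For the latter, see Rüschendorf (1995), Nutz and Wiesel (2023), and the recent work on integrable costs in arXiv:2612.50181. We know of no earlier counterexample for two linear families.

**Sinkhorn's algorithm as mirror descent.** Léger (2021) and Aubin-Frankowski, Korba and Léger (2022) obtain an $O(1/k)$ bound on the marginal error from relative smoothness in the sense of Bauschke, Bolte and Teboulle (2017). Theorem 3.1(i) adapts their argument. Such a bound does not show that the limit is optimal: the marginals also converge in our counterexample.

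**Distribution steering.** For deterministic dynamics with randomized inputs, Ito and Kashima (2026) show that the steering problem is a true Schrödinger bridge. Kazeykina, Ren and Wang (2026) prove exponential convergence of a Sinkhorn iteration under martingale constraints, assuming regular data in strict convex order. For diffusions whose input and noise channels differ, Bondar, Eldesoukey, Chen and Halder (2026) propose an iteration of the form (1.1) and prove local stability. Theorem 3.1 gives global convergence of its capped version, for inputs of any rank.

## 2. The Endpoint Scaling Method

We write $\langle\phi,\nu\rangle=\int\phi\,d\nu$. We use $\mathrm{KL}$ for relative entropy, $\|\cdot\|$ for the total variation ($L^1$) norm, and $\mathsf h^2(\rho,\nu)=\int(\sqrt{d\rho}-\sqrt{d\nu})^2$ for the squared Hellinger distance. Recall that
$$
\|\rho-\nu\|\le2\mathsf h(\rho,\nu),\qquad \mathsf h^2(\rho,\nu)\le\mathrm{KL}(\rho\|\nu),\qquad \|\rho-\nu\|^2\le2\,\mathrm{KL}(\rho\|\nu).
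$$

### 2.1 Transport Models

**Definition 2.1.** A *transport model at level* $\kappa>0$ consists of a probability space $(\Omega,R)$, a measurable terminal state $Y:\Omega\to\mathcal S$, and a cost
$$
J(P)=\kappa\,\mathrm{KL}(P\|R)+F(P),
$$
where $F:\mathcal P(\Omega)\to[0,\infty]$ is convex and lower semicontinuous in total variation. A law $P$ is *admissible* if $J(P)<\infty$. Its terminal law is $\rho_P=Y_\#P$.

Given a target $\nu$, the problem is to minimize $J(P)$ subject to $\rho_P=\nu$. We call $\nu$ *feasible* if the value is finite. We assume that $\rho_P\ll\nu$ for all admissible $P$. This closed convex constraint can always be added to $F$ without changing the problem.

**Example 2.1 (MDPs).** Take a finite-horizon MDP with standard Borel state and action spaces, nonnegative costs and a given initial law. Let $R$ be the law of the state–action path under a reference policy. A law $P$ comes from a policy exactly when it has the given initial law and each next state has the prescribed conditional law. These are linear conditions $\mathbb E^P\phi=0$ with $\phi$ bounded. Let $F$ be the expected cost on this set and $+\infty$ elsewhere. By the chain rule, $J$ is the usual entropy-regularized cost at temperature $\kappa$.

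**Example 2.2 (Underactuated diffusions).** Consider $dX=(b+gu)\,dt+\sigma\,dW$ in the weak formulation, with cost $\mathbb E\int_0^T(c(t,X_t)+\frac12|u_t|^2)\,dt$ and $c\ge0$. Suppose that the uncontrolled equation has a unique strong solution and that $\kappa gg^\top\preceq\sigma\sigma^\top$. This is a transport model at level $\kappa$, whatever the rank of $g$. The verification is in Appendix A.

### 2.2 The Dual Problem and the Capped Iteration

For a measurable $\psi$ that is bounded above, set
$$
\Phi(\psi)=\sup_{P\text{ admissible}}\{\langle\psi,\rho_P\rangle-J(P)\},\qquad D_\psi(P)=J(P)-\langle\psi,\rho_P\rangle+\Phi(\psi).
$$
Thus $D_\psi(P)$ is the suboptimality of $P$ for the terminal reward $\psi$. The dual objective is $d(\psi)=\langle\psi,\nu\rangle-\Phi(\psi)$.

**Lemma 2.1.**

(i) A sequence with bounded cost has a subsequence $(P_n)$ that converges setwise to some $P$ with $J(P)\le\liminf J(P_n)$. In particular, a feasible target has a unique optimal law $P^*$.

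(ii) If $\Phi(\psi)>-\infty$, the supremum has a unique maximizer $P_\psi$, and every admissible $P$ satisfies
$$
D_\psi(P)\ge\kappa\,\mathrm{KL}(P\|P_\psi). \tag{2.1}
$$

This standard lemma is proved in Appendix A.

Fix a cap $B\in[1,\infty)$. *Capped scaling* starts from $\psi_0=0$ and sets
$$
P_k=P_{\psi_k},\qquad \rho_k=\rho_{P_k},\qquad \xi_k=\min\Big\{-\log\frac{d\rho_k}{d\nu},\,B\Big\},\qquad \psi_{k+1}=\psi_k+\kappa\xi_k. \tag{2.2}
$$
We write $D_k=D_{\psi_k}$. Damped steps are included, because a model at level $\kappa$ is also a model at every smaller level. A bounded initial potential can be absorbed into $F$.

## 3. Convergence of Capped Scaling

We measure the endpoint error by
$$
G(\rho)=\int\Theta\Big(\frac{d\rho}{d\nu}\Big)d\nu,\qquad
\Theta(z)=\begin{cases}z\log z-z+1,&z\ge e^{-B},\\ 1-e^{-B}-Bz,&0\le z<e^{-B}.\end{cases}
$$
If $\rho\ge e^{-B}\nu$, then $G(\rho)=\mathrm{KL}(\rho\|\nu)$. For $z\ge e^{-B}$ we have $\Theta(z)\ge(\sqrt z-1)^2$, and for smaller $z$ we have $\Theta(z)\ge\Theta(e^{-1})>1/4$. Hence
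$$
\mathsf h^2(\rho,\nu)\le4G(\rho). \tag{3.1}
$$

**Theorem 3.1 (Convergence of capped scaling).** Suppose that $G(\rho_P)<\infty$ for some admissible $P$. Then (2.2) is well defined, and the following hold.

(i) The sequence $G(\rho_k)$ is nonincreasing. For every admissible $P$ and $k\ge1$,
$$
G(\rho_k)\le G(\rho_P)+\frac{J(P)-\inf J}{\kappa k}.
$$

(ii) If $\nu$ is feasible, then
$$
\mathrm{KL}(P^*\|P_k)\to0,\qquad J(P_k)\to J(P^*),\qquad d(\psi_k)\uparrow J(P^*).
$$

The difficulty in (ii) is that the potentials may diverge. The next lemma shows that, with the cap, they grow too slowly to profit from the remaining endpoint error.

**Lemma 3.1.** Let $\mu$ and $\rho_k\ll\mu$ be probability measures. Set $\zeta_k=\min\{-\log(d\rho_k/d\mu),B\}$ and $\mathsf h_k=\mathsf h(\rho_k,\mu)$. If $\sum_k\mathsf h_k^2<\infty$ and $k\mathsf h_k^2\to0$, then
$$
\limsup_{k\to\infty}\sum_{j<k}\langle\zeta_j,\rho_k-\mu\rangle\le0.
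$$

*Proof.* Let $y_k=(d\rho_k/d\mu)^{1/2}$. Where $y_j\ge1/2$, we have $|\zeta_j|\le2|\log y_j|\le4|y_j-1|$. Where $y_j<1/2$, we have $0\le\zeta_j\le B\le2B|y_j-1|$. Thus $\|\zeta_j\|_{L^2(\mu)}\le4B\mathsf h_j$.

Write $y_k^2-1=2(y_k-1)+(y_k-1)^2$. Apply Cauchy–Schwarz to the first term and $\zeta_j\le B$ to the second. This gives
$$
\langle\zeta_j,\rho_k-\mu\rangle\le8B\,\mathsf h_j\mathsf h_k+B\,\mathsf h_k^2.
$$
The sum over $j<k$ is at most $8B(k\mathsf h_k^2)^{1/2}(\sum_j\mathsf h_j^2)^{1/2}+Bk\mathsf h_k^2$, which tends to zero. ∎

*Proof of Theorem 3.1.* (i) Let $z_k=d\rho_k/d\nu$. The tangent line to $\Theta$ at $z_k$ is $z\mapsto1-e^{-\xi_k}-\xi_kz$. The function $\Theta$ is convex, and so is $z\log z-\Theta(z)$. Therefore
$$
0\le\Theta(z)-(1-e^{-\xi_k}-\xi_kz)\le z\log(z/z_k)-z+z_k.
$$
The number $b_k=\langle e^{-\xi_k}-1,\nu\rangle$ is finite. Integrating gives, for every $\rho\ll\nu$,
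$$
-\langle\xi_k,\rho\rangle-b_k\ \le\ G(\rho)\ \le\ \mathrm{KL}(\rho\|\rho_k)-\langle\xi_k,\rho\rangle-b_k. \tag{3.2}
$$

Let $P$ be admissible with $G(\rho_P)<\infty$. By the left inequality and the cap, $\xi_k\in L^1(\rho_P)$. By induction, $\psi_{k+1}$ is bounded above and $\Phi(\psi_{k+1})$ is finite, so $P_{k+1}$ exists. Both $\psi_k$ and $\xi_k$ are $\rho_{k+1}$-integrable, because they are bounded above and $\langle\psi_{k+1},\rho_{k+1}\rangle$ is finite.

Since $D_{k+1}(P_{k+1})=0$, the definitions give
$$
D_k(P)-D_{k+1}(P)=D_k(P_{k+1})+\kappa\langle\xi_k,\rho_P-\rho_{k+1}\rangle.
$$
By (2.1) and data processing, $D_k(P_{k+1})\ge\kappa\,\mathrm{KL}(\rho_{k+1}\|\rho_k)$. The two inequalities in (3.2) now yield
$$
\begin{aligned}
D_k(P)-D_{k+1}(P)&\ge\kappa\big[G(\rho_{k+1})+b_k+\langle\xi_k,\rho_P\rangle\big]\\
&\ge\kappa\big[G(\rho_{k+1})-G(\rho_P)\big].
\end{aligned}\tag{3.3}
$$
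Taking $P=P_k$, when $G(\rho_k)$ is finite, shows that $G(\rho_{k+1})\le G(\rho_k)$. Summing (3.3) and using $D_0(P)=J(P)-\inf J$ proves (i).

(ii) Take $P=P^*$ in (3.3). Then $d(\psi_k)=J(P^*)-D_k(P^*)$ is nondecreasing, and $G(\rho_k)$ is summable over $k\ge1$. Since $G(\rho_k)$ is also nonincreasing, $kG(\rho_k)\to0$. By (3.1), Lemma 3.1 applies with $\mu=\nu$. As
$$
J(P_k)=d(\psi_k)+\langle\psi_k,\rho_k-\nu\rangle,
$$
it gives
$$
\limsup_kJ(P_k)\le\lim_kd(\psi_k)\le J(P^*).
$$
Since $\rho_k\to\nu$, every setwise limit point of $(P_k)$ has terminal law $\nu$. Lemma 2.1(i) then gives $\liminf J(P_k)\ge J(P^*)$. Thus $J(P_k)$ and $d(\psi_k)$ both tend to $J(P^*)$. Hence $D_k(P^*)\to0$, and (2.1) finishes the proof. ∎

## 4. Self-Transport of Controlled Jump Processes

### 4.1 The Marked Path Space

Let $\mathcal S$ be countable and let the action sets be standard Borel. The measurable jump rates $\lambda(x,y;u)$, $y\ne x$, satisfy $\sum_y\lambda(x,y;u)\le\bar Q$, and $\mathcal G^u$ is the corresponding generator. We make no assumption about which rates depend on $u$.

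Fix a measurable cost $c(x,u)\ge0$, reference kernels $r_x$, and a law $\pi$ with full support. A policy $q$ chooses an action distribution $q_t$ predictably. Started from $\pi$, it costs
$$
J_\pi(q)=\mathbb E\int_0^T\Big[\int c(X_t,u)\,q_t(du)+\varepsilon\,\mathrm{KL}(q_t\|r_{X_t})\Big]dt. \tag{4.1}
$$
Replacing $q_t$ by its conditional mean given $X_t$ preserves the marginals, by uniqueness for the forward equation. By Jensen's inequality, it does not increase the cost. So the self-transport value agrees with the value over Markov kernels considered by STH.

Let $0<\eta\le1/\bar Q$, and uniformize with a Poisson clock of rate $1/\eta$. At each clock time $t_n\le T$, an action $U_n$ is drawn from $q_{t_n}$. The state then moves from $x$ to $y\ne x$ with probability $\eta\lambda(x,y;U_n)$, and otherwise stays put. Let $\Omega$ record the initial state, the clock times, the actions and the successive states. Let $P^q$ be the law of this record, and let $R=P^r$.

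As in Example 2.1, the laws $P^q$ form a family defined by bounded linear conditions. The chain rule and the compensation formula give
$$
\mathrm{KL}(P^q\|P^{q'})=\eta^{-1}\,\mathbb E^q\int_0^T\mathrm{KL}(q_t\|q'_t)\,dt, \tag{4.2}
$$
and
$$
J_\pi(q)=\eta\,\mathbb E^q\sum_{t_n\le T}c(X_{t_n-},U_n)+\eta\varepsilon\,\mathrm{KL}(P^q\|R).
$$
We therefore have a transport model at level $\kappa=\eta\varepsilon$, with $Y=X_T$ and $\nu=\pi$.

The process makes no jump with conditional probability at least $e^{-\bar QT}$ given $X_0$. Because the initial law is also the target,
$$
\rho_P\ge e^{-\bar QT}\pi\qquad\text{for every policy.} \tag{4.3}
$$
With $B=\max\{1,\bar QT\}$, the cap is never active, and (2.2) is (1.1).

To identify the steps of the iteration with those of STH, we use a weight condition like theirs. It is not needed for Theorem 4.1.

**Lemma 4.1.** Suppose that some $V\ge0$ and $C<\infty$ satisfy
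$$
\sum_y\lambda(x,y;u)(1+V(y))+c(x,u)+|\log\pi(x)|\le C(1+V(x)). \tag{4.4}
$$
Then every $\psi_k$ lies in the space $B_V$ of functions bounded by a multiple of $1+V$. For $\psi\in B_V$, the equation
$$
\partial_tf+\varepsilon\log\int e^{(\mathcal G^uf-c(\cdot,u))/\varepsilon}\,r(du)=0,\qquad f_T=\psi, \tag{4.5}
$$
has a unique solution in $C^1([0,T];B_V)$. From every initial state $x$, the Gibbs policy $q^f\propto e^{(\mathcal G^uf-c)/\varepsilon}r$ is optimal for the terminal reward $\psi$, with value $f_0(x)$.

*Proof.* The increments satisfy $\log\pi\le\xi_k\le\bar QT$, which gives the first claim. The nonlinearity in (4.5) is a globally Lipschitz map of $B_V$, which gives the second. Condition (4.4) bounds $\mathbb E_xV(X_t)$ uniformly over policies, so Dynkin's formula applies to $f$. By the Gibbs variational identity, the expected reward minus cost of a policy $q$ is
$$
f_0(x)-\varepsilon\,\mathbb E_x^q\int_0^T\mathrm{KL}(q_t\|q^f_t)\,dt.\qquad∎
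$$

### 4.2 Convergence of Endpoint Scaling

Let $q^k$ denote the policy at step $k$ of (1.1).

**Theorem 4.1 (Convergence under partial control).** Let $0<\eta\le1/\bar Q$, and suppose that $\mathrm{KL}(\rho_P\|\pi)<\infty$ for some admissible $P$.

(i) For every admissible $P$ and $k\ge1$,
$$
\mathrm{KL}(\rho_k\|\pi)\le\mathrm{KL}(\rho_P\|\pi)+\frac{J(P)-\inf J}{\eta\varepsilon k}.
$$

(ii) If some policy returns $\pi$ at finite cost, there is a unique optimal law $P^*=P^{q^*}$. Both $J(P_k)$ and $d(\psi_k)$ converge to $J(P^*)$, and
$$
\mathbb E^{q^*}\int_0^T\mathrm{KL}(q^*_t\|q^k_t)\,dt\to0.
$$

(iii) Suppose instead that $J$ is bounded on admissible laws and that, for some $A<\infty$,
$$
\sum_x\pi(x)\sup_u\lambda(x,y;u)\le A\pi(y)\qquad\text{for all }y.
$$
Then $\mathrm{KL}(\cdot\|\pi)$ has a unique minimizer $\rho^*$ among admissible terminal laws. The conclusions of (ii) hold for the cheapest policy with terminal law $\rho^*$, with $d$ computed for the target $\rho^*$.

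*Proof.* Parts (i) and (ii) follow from Theorem 3.1, (4.2) and (4.3).

For (iii), decompose according to the number of jumps. Paths with $n$ jumps contribute at most $\pi\,(AT)^n/n!$ to the terminal law, so $\rho_P\le e^{AT}\pi$. The minimizer $\rho^*$ exists by Lemma 2.1(i) and is unique by strict convexity. Let $P^*$ be the optimal law for the target $\rho^*$.

The functions $\xi^*=\log(\pi/\rho^*)$ and $\zeta_k=\log(\rho^*/\rho_k)$ are uniformly bounded. First-order optimality of $\rho^*$ gives $\langle\xi^*,\rho_k-\rho^*\rangle\le0$. Hence
$$
\mathsf h^2(\rho_k,\rho^*)\le\mathrm{KL}(\rho_k\|\rho^*)\le\mathrm{KL}(\rho_k\|\pi)-\mathrm{KL}(\rho^*\|\pi).
$$
The right side is nonincreasing, and it is summable by (3.3) with $P=P^*$. The same inequality shows that $D_k(P^*)$ is nonincreasing.

Now write $\psi_k=\kappa k\xi^*+\kappa\sum_{j<k}\zeta_j$. Lemma 3.1, with $\mu=\rho^*$ and a cap exceeding the uniform bound on $\zeta_k$, gives $\limsup\langle\psi_k,\rho_k-\rho^*\rangle\le0$. The proof of Theorem 3.1(ii) then applies with $\rho^*$ in place of $\nu$. ∎

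**Example 4.1 (Multiclass networks).** Let the action sets be finite, with $r_x(u)\ge r_0>0$. Let the holding cost $c(x)$ change by at most $L$ in each transition, and let $\langle c,\pi\rangle<\infty$. Under every policy, the expected holding cost is within $L\bar QT^2/2$ of $T\langle c,\pi\rangle$. Thus
$$
\mathrm{KL}(\rho_k\|\pi)-\inf_P\mathrm{KL}(\rho_P\|\pi)\le\frac1{\eta k}\Big(T\log\frac1{r_0}+\frac{L\bar QT^2}{\varepsilon}\Big).
$$
The bound does not depend on $\pi$ and does not deteriorate as the load approaches one. Part (iii) applies to every product of geometric laws. This covers the six-class reentrant network of STH without truncation.

### 4.3 The Step Size and the Rate of Convergence

STH allow any $\eta\in(0,1]$. Under partial control, the step must also reflect the jump rates.

**Proposition 4.1.** Let $\mathcal S=\{0,1\}$, with two actions: stay, or jump to the other state at rate $\bar Q$. Let $c=0$, and let $r$ and $\pi$ be uniform. If $\eta\bar Q(1-e^{-2\bar QT})>4$, then $\rho_k\not\to\pi$ for all but countably many values of $\psi_0(1)-\psi_0(0)$.

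For finite models there is a dichotomy. It parallels the total-support criterion for matrix scaling (Soules, 1991; Achilles, 1993).

**Theorem 4.2 (Geometric convergence).** Let the state and action sets be finite, let $r>0$ and $\eta\le1/\bar Q$, and let $\pi$ be feasible. The following are equivalent.

(a) $\sum_k\|\rho_k-\pi\|<\infty$.

(b) Some solution of (4.5) has a Gibbs policy that returns $\pi$.

(c) Some Markov policy with all action probabilities bounded away from zero returns $\pi$.

(d) $\mathrm{KL}(P^*\|P_k)\to0$ geometrically.

Condition (c) holds, for example, at the invariant law of any stationary policy that uses every action. Both results are proved in Appendix A.

## 5. The Outer Problem as a Fixed-Endpoint Problem

We now optimize the endpoint law. The idea is to start from a fixed law $\bar\pi$ and let the controller choose a fraction $\alpha$ of the mass to move, while the rest stays frozen. The whole population returns to $\bar\pi$ exactly when the moving part returns to its own initial law.

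Fix $\alpha\in(0,1)$ and a law $\bar\pi$ with full support that satisfies (4.4). Start from $\psi_0=0$. Given $\psi_k$, solve (4.5) with $f_T=\psi_k$, and let $q^k=q^f$. Set
$$
\pi_k(x)=\frac{\bar\pi(x)/\alpha}{1+\exp\big[(f_T(x)-f_0(x)-\theta_k)/(\eta\varepsilon)\big]},
$$
where $\theta_k$ is the unique scalar that makes $\pi_k$ a probability law. Let $\rho_k$ be the terminal law of $q^k$ started from $\pi_k$, and update
$$
\psi_{k+1}=\psi_k-\eta\varepsilon\log\Big(1+\alpha\,\frac{\rho_k-\pi_k}{\bar\pi}\Big). \tag{5.1}
$$
The endpoint law is thus driven by the endpoint gap $f_T-f_0$ of the dual potential.

**Theorem 5.1 (Average-cost control by scaling).** Let $0<\eta\le1/\bar Q$. Suppose that some stationary policy $q^\circ$ has an invariant law $\pi^\circ\le\bar\pi/\alpha$ and finite regularized average cost $g^\circ=J_{\pi^\circ}(q^\circ)/T$. Then there is a pair $(\hat\pi,\hat q)$ such that $\hat q$ returns $\hat\pi$ exactly and
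$$
\mathrm{KL}(\hat\pi\|\pi_k)+\mathbb E^{\hat q}_{\hat\pi}\int_0^T\mathrm{KL}(\hat q_t\|q^k_t)\,dt\to0.
$$
For every such $(\pi^\circ,q^\circ)$,
$$
\frac{J_{\hat\pi}(\hat q)}T\le g^\circ+\frac{\eta\varepsilon}T\big(1+\mathrm{KL}(\pi^\circ\|\bar\pi)\big).
$$

*Proof.* Enlarge the model of Section 4.1 by a mark $\chi\in\{0,1\}$, chosen after $X_0\sim\bar\pi$ is observed. If $\chi=0$, the state is frozen at no cost. If $\chi=1$, the controlled process runs. Under the reference law, $\chi$ is Bernoulli$(\alpha)$ and independent of $X_0$. Add the linear constraint $P(\chi=1)=\alpha$.

This is a transport model at level $\kappa=\eta\varepsilon$. Its laws correspond to pairs $(\pi,q)$, where $\pi\le\bar\pi/\alpha$ is the law of $X_0$ given $\chi=1$. If $\rho$ is the terminal law of $q$ from $\pi$, the enlarged model has terminal law $\bar\pi+\alpha(\rho-\pi)$. Its cost is $\alpha J_\pi(q)+\kappa I(\pi)$, where
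$$
0\le I(\pi)=\alpha\,\mathrm{KL}(\pi\|\bar\pi)+(1-\alpha)\,\mathrm{KL}\Big(\frac{\bar\pi-\alpha\pi}{1-\alpha}\Big\|\bar\pi\Big)\le\alpha\big(\mathrm{KL}(\pi\|\bar\pi)+1\big).
$$
The last step uses $(1-\alpha)\log\frac1{1-\alpha}\le\alpha$.

For a terminal reward $\psi$, Lemma 4.1 shows that the Gibbs policy is optimal on $\{\chi=1\}$. The remaining choice is $s(x)=P(\chi=1\mid X_0=x)$. With a multiplier for the constraint $\langle s,\bar\pi\rangle=\alpha$, it maximizes pointwise
$$
s\,(f_0-f_T+\text{const})-\kappa\,\mathrm{KL}(\mathrm{Ber}(s)\|\mathrm{Ber}(\alpha)).
$$
This gives the formula for $\pi_k=s\bar\pi/\alpha$. The bound (4.3) still holds with $\bar\pi$, so (5.1) is capped scaling with an inactive cap.

The target $\bar\pi$ is feasible because $q^\circ$ returns $\pi^\circ$. Let $(\hat\pi,\hat q)$ be the optimal pair. Theorem 3.1(ii), conditioned on $\chi=1$, gives the convergence. Comparing its cost with that of $(\pi^\circ,q^\circ)$ gives the last inequality. ∎

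Repeating $\hat q$ with period $T$ from $\hat\pi$ gives a long-run average cost of at most $J_{\hat\pi}(\hat q)/T$. Suppose that $r\ge r_0>0$ on finite action sets, and that an optimal stationary policy for the unregularized problem has an invariant law $\pi^\circ\le\bar\pi/\alpha$. The limit is then optimal up to
$$
\varepsilon\log\frac1{r_0}+\frac{\eta\varepsilon}T\Big(1+\log\frac1\alpha\Big).
$$
No irreducibility or mixing condition is used. On a finite state space with at least two states, the domination always holds for uniform $\bar\pi$ and $\alpha=1/|\mathcal S|$.

## 6. Failure in Discrete Time

In discrete time, nothing like (4.3) need hold. Consider a one-step MDP in which action $u$ leads to a state with law $K(u,\cdot)$, whatever the current state. The initial law and the target are both $\nu$. The reference policy is $q^*$, the cost is $c(u)$, and $\varepsilon=1$. Writing $K\psi(u)=\langle\psi,K(u,\cdot)\rangle$, endpoint scaling becomes
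$$
q_k\propto q^*e^{K\psi_k-c},\qquad \rho_k=q_kK,\qquad \psi_{k+1}=\psi_k+\eta\log\frac\nu{\rho_k},\qquad\psi_0=0. \tag{6.1}
$$

**Theorem 6.1 (Failure of uncapped scaling).** There is a model of this form, with countable state and action spaces, that has the following properties.

(i) The cost is nonnegative and bounded. The unique optimal policy is $q^*$, it charges every action, and the dual problem has a finitely supported optimizer.

(ii) For every $\eta\in(0,1]$, each $\psi_k$ is bounded and $\rho_k\to\nu$ in total variation.

(iii) There is an action $\mathsf o$ such that $q_k(\mathsf o)\le e^{-1/200}q^*(\mathsf o)$ for all $k$ and all $\eta\in(0,1]$.

The sequence $(q_k)$ is relatively compact in total variation. Each of its limit points returns $\nu$ and is strictly suboptimal.

**Remark 6.1.** For $\eta=1$, (6.1) is generalized iterative scaling. It also describes the alternating I-projections of $q_0\otimes K$ onto two linear families: the laws with state marginal $\nu$, and the laws of the form $q\otimes K$. The I-projection onto their intersection is $q^*\otimes K$. So Theorem 3.2 of Csiszár (1975) does not extend to countable alphabets.

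### 6.1 The Construction

Let $c_0=1/50$, and let $N$ be a sufficiently large absolute constant. Put
$$
w_n=2^{-n},\qquad v_n=2^{-n-1},\qquad p_n=2^{-n^2/3}.
$$
The states are $n\ge0$ and $n'$ for $n\ge N$. Define the laws
$$
\tau_n=\frac1{w_n}\sum_{j\ge n}v_j\delta_j,\qquad \vartheta_n=\frac{1-n^{-2}}2\,\delta_n+\frac{1+n^{-2}}2\,\tau_{n+1},
$$
the second for $n\ge N$. Note that $\tau_n=\frac12\delta_n+\frac12\tau_{n+1}$, so $\vartheta_n$ is a slight perturbation of $\tau_n$. With $\omega=\frac12(1-\sum_{n\ge N}w_n^2)$, the actions are as follows.

| Action $u$ | $K(u,\cdot)$ | $q^*(u)$ |
|---|---|---|
| $\mathsf o$ | $\tau_0$ | $\omega$ |
| $\mathsf a_n$, $n\ge0$ | $\delta_n$ | $\omega v_n$ |
| $\mathsf b_n$, $n\ge N$ | $(1-p_n)\vartheta_n+p_n\delta_{n'}$ | $w_n^2$ |

Let $\nu=q^*K$. Set $c(\mathsf o)=c_0$ and $c(\mathsf a_N)=c_0/v_N$, and let $c=0$ otherwise. Then $c=-K\varphi$, where
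$$
\varphi(N)=-\frac{c_0}{v_N},\qquad \varphi(N')=\frac{(1-p_N)(1-N^{-2})c_0}{w_Np_N},
$$
and $\varphi=0$ elsewhere. All policies that return $\nu$ therefore have the same expected cost $-\langle\varphi,\nu\rangle$, and only the entropy term distinguishes them. Hence $q^*$ is the unique optimum, and $-\varphi$ is a dual optimizer. This proves (i).

The mechanism is as follows. The duality gap is stored as a very negative potential on the tail $\{j\ge n\}$. The action $\mathsf b_n$ supplies this tail almost perfectly, so the endpoint error hardly reveals the gap. Its small imperfection moves the gap to the next tail. The state $(n+1)'$ then reactivates $\mathsf b_{n+1}$ through large positive increments, which a cap would forbid. The gap travels to infinity instead of being dissipated.

### 6.2 Proof of Theorem 6.1

Below, $C$ and the constants in $O(\cdot)$ do not depend on $N$, $n$, $k$ or $\eta$.

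*Step 1 (Dissipation).* Write $q_k=q^*e^{K\phi_k}$, where $\phi_k-\psi_k-\varphi$ is constant. If $\phi_k$ is bounded, so is $\xi_k=\log(\nu/\rho_k)$. By induction all the iterates are bounded. We have $\phi_{k+1}=\phi_k+\eta\xi_k+\sigma_k$, where Jensen's inequality gives
$$
\sigma_k=-\log\langle e^{\eta K\xi_k},q_k\rangle\ge-\log\langle e^{\eta\xi_k},\rho_k\rangle\ge0.
$$
The gap $\Delta_k=\mathrm{KL}(q^*\|q_k)=-\langle\phi_k,\nu\rangle$ satisfies $\Delta_0\le\langle c,q^*\rangle\le c_0$ and
$$
\Delta_k-\Delta_{k+1}=\eta\,\mathrm{KL}(\nu\|\rho_k)+\sigma_k. \tag{6.2}
$$
Thus $\mathrm{KL}(\nu\|\rho_k)\to0$, which proves (ii). Also $\sum_k\sigma_k\le c_0$, and Pinsker's inequality gives $q_k(\mathsf o)\le0.6$.

Define
$$
e_n(k)=-v_n\phi_k(n)=v_n\log\frac{q^*(\mathsf a_n)}{q_k(\mathsf a_n)},\qquad E_n(k)=\sum_{j\ge n}e_j(k).
$$
Since $\sum_uq^*(u)|\log(q_k(u)/q^*(u))|\le\Delta_k+2$, we have $\sum_j|e_j(k)|\le C$.

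*Step 2 (The memory at $n'$).* For $n\ge N$, define
$$
A_n(k)=-w_n(1-p_n)\langle\phi_k,\vartheta_n\rangle,\qquad M_n(k)=w_np_n\phi_k(n'),\qquad \ell_n(k)=\log\frac{q_k(\mathsf b_n)}{q^*(\mathsf b_n)}.
$$
Then $A_n=(1-p_n)[(1-n^{-2})e_n+(1+n^{-2})E_{n+1}]$. Therefore
$$
|A_n-E_n|\le Cn^{-2},\qquad |A_n|\le C,\qquad M_n-A_n=w_n\ell_n\le2nw_n, \tag{6.3}
$$
where the last bound uses $q_k(\mathsf b_n)\le1$.

Only $\mathsf b_n$ leads to $n'$, so $\xi_k(n')=-\ell_n(k)$. Hence
$$
M_n(k+1)=(1-\eta p_n)M_n(k)+\eta p_nA_n(k)+w_np_n\sigma_k. \tag{6.4}
$$
Initially $|M_n(0)|\le C$ and $M_N(0)\ge c_0-CN^{-2}$. By (6.4), $|M_n(k)|\le C$ for all $k$, and so $|w_n\ell_n(k)|\le C$. By (6.3) and (6.4),
$$
M_n(k+1)\ge M_n(k)-2\eta p_nnw_n,\qquad E_n(k)\ge M_n(k)-Cn^{-2}. \tag{6.5}
$$
Thus $M_n$ can rise on the time scale $1/(\eta p_n)$, but can fall only much more slowly.

*Step 3 (At most times, state $n$ holds almost none of the gap).* For $n\ge N$, let $\beta_n=n^{-2}w_np_{n-1}$. Call $k$ *$n$-good* if $\mathrm{KL}(\nu\|\rho_k)\le\beta_n$. By (6.2), at most $1/(\eta\beta_n)$ times are not $n$-good. We claim that
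$$
e_n(k)\le v_n\log(2n^2)\qquad\text{at every $n$-good time }k. \tag{6.6}
$$

Let $s_m=q_k(\mathsf b_m)/w_m$. The Hellinger bound gives $\rho_k(m')\le2\nu(m')+2\beta_n$. For $N\le m<n$, this implies $s_m\le2w_m+n^{-2}$. For large $N$ we obtain
$$
S:=q_k(\mathsf o)+\sum_{N\le m<n}(1-p_m)(1+m^{-2})s_m\le0.7.
$$
The actions counted in $S$ send mass $Sv_n$ to the state $n$, and the same mass to the set $Z_n=\{n+1,n+2,\dots\}$. With $x=q_k(\mathsf a_n)/v_n$ and $s=(1-p_n)s_n$, it follows that
$$
\frac{\rho_k(n)}{v_n}=S+x+(1-n^{-2})s,\qquad \frac{\rho_k(Z_n)}{v_n}\ge S+(1+n^{-2})s.
$$

Let $S^*$ be the value of $S$ under $q^*$, and let $\gamma=S^*+\omega\ge2\omega\ge0.99$. The actions $\mathsf b_j$ with $j\ge n$ have total $q^*$-mass $O(w_n^2)$. So $\nu(n)/v_n$ and $\nu(Z_n)/v_n$ both equal $\gamma+O(w_n)$. The same holds for $\rho_k$, because $\|\rho_k-\nu\|\le\sqrt{2\beta_n}\le w_n^2$.

The second relation above now gives $s\le\gamma-S+O(w_n)$. The first then gives
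$$
x\ge n^{-2}(\gamma-S)-Cw_n\ge\tfrac14n^{-2}.
$$
Since $\omega\le1/2$, this proves (6.6).

*Step 4 (The gap moves outward).* Let $k_{N-1}=0$ and $k_n=\lceil n/(\eta p_{n+1})\rceil$ for $n\ge N$. Write $m_n=M_n(k_{n-1})$.

We have $\eta p_nnw_nk_n\le Cn^22^{-n/3}$. So (6.5) gives $E_n(k)\ge m_n-Cn^{-2}$ for $k_{n-1}\le k\le k_n$. At the $n$-good times in this interval, $E_{n+1}=E_n-e_n$, (6.6) and (6.3) yield
$$
A_{n+1}(k)\ge m_n-Cn^{-2}. \tag{6.7}
$$

Iterate (6.4) for the index $n+1$ from time $k_{n-1}$ to time $k_n$, and drop the nonnegative terms $\sigma_k$. This bounds $m_{n+1}$ below by a convex combination of $M_{n+1}(k_{n-1})$ and the values $A_{n+1}(k)$, $k_{n-1}\le k<k_n$. All these values are bounded by $C$ in absolute value.

- Since $k_n-k_{n-1}\ge k_n/2$, the weight of $M_{n+1}(k_{n-1})$ is at most $e^{-n/2}$.
- Each other weight is at most $\eta p_{n+1}$. So the times that are not $n$-good have total weight at most $p_{n+1}/\beta_n=n^22^{-n/3}$.

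With (6.7), we get $m_{n+1}\ge m_n-Cn^{-2}$. Summing gives $m_n\ge c_0-C/N$ for all $n\ge N$.

*Step 5 (Conclusion).* Write $\Delta_k$ as the sum over actions of the nonnegative terms $q^*\log(q^*/q_k)-q^*+q_k$. Keeping only the actions $\mathsf a_j$ with $j\ge n$ gives $\Delta_k\ge\omega(E_n(k)-w_n)$. At $k=k_{n-1}$, Step 4 and (6.5) show that this is at least $c_0/3$ for large $N$. Since $\Delta_k$ is nonincreasing and $k_n\to\infty$, we have $\Delta_k\ge c_0/3$ for every $k$.

On the other hand, $q_k(\mathsf o)=q^*(\mathsf o)e^{-E_0(k)}$, and
$$
\Delta_k=2\omega E_0(k)-\sum_{n\ge N}w_n^2\ell_n(k)\le2\omega E_0(k)+Cw_N.
$$
For large $N$, this forces $E_0(k)\ge c_0/4=1/200$, which proves (iii).

Finally, $q_k(\mathsf a_n)\le\rho_k(n)$ and $q_k(\mathsf b_n)\le4\rho_k(n)$, so $(q_k)$ is tight. Its limit points return $\nu$ by (ii), and differ from the unique optimum by (iii). ∎

## 7. Discussion and Conclusion

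Endpoint scaling does not require the controlled dynamics to contain a Schrödinger bridge. Convexity and the entropy penalty make the marginals converge. A one-sided bound on the updates then makes the limit optimal. Continuous-time self-transport supplies this bound automatically, because some mass always stays where it started. In other settings it can be imposed by a cap. Theorem 6.1 shows that damping is no substitute, and that convergence of the endpoint error alone does not imply convergence to the optimal control.

Our results have three limitations. On infinite spaces, we give a rate for the endpoint laws but none for the controls. Theorem 5.1 needs an envelope $\bar\pi/\alpha$ and has an $O(\varepsilon)$ bias. All results assume exact backward and forward solves, so the effect of neural approximations such as those of STH remains open.

## Appendix A. Proofs of Supporting Results

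**Proof of Lemma 2.1.** (i) Bounded cost implies bounded relative entropy, so the densities with respect to $R$ are uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1(R)$. The functional $J$ is convex and norm lower semicontinuous, hence weakly lower semicontinuous. Uniqueness follows from strict convexity of relative entropy.

(ii) The map $P\mapsto-\langle\psi,\rho_P\rangle$ is convex, lower semicontinuous and bounded below. So the argument of (i) gives a maximizer $P_\psi$. Let $D_\psi(P)<\infty$, and put $P_s=(1-s)P_\psi+sP$. We have the identity
$$
(1-s)\mathrm{KL}(P_\psi\|R)+s\,\mathrm{KL}(P\|R)=\mathrm{KL}(P_s\|R)+(1-s)\mathrm{KL}(P_\psi\|P_s)+s\,\mathrm{KL}(P\|P_s).
$$
With convexity of $F$, it gives
$$
0\le D_\psi(P_s)\le sD_\psi(P)-\kappa s\,\mathrm{KL}(P\|P_s).
$$
Divide by $s$ and let $s\downarrow0$. Lower semicontinuity of relative entropy yields (2.1), which also implies uniqueness. ∎

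**Verification of Example 2.2.** Let $R$ be the law of $(X_0,W)$, and let $X$ solve the uncontrolled equation. The hypothesis gives $g=\sigma\Gamma$, where $\Gamma=\sigma^+g$ satisfies $\kappa\Gamma\Gamma^\top\preceq I$. Hence
$$
\ell(t,x,\beta)=c(t,x)+\inf\{\tfrac12|u|^2:\Gamma(t,x)u=\beta\}-\tfrac\kappa2|\beta|^2
$$
is nonnegative, convex and lower semicontinuous in $\beta$.

A law $P\ll R$ with the prescribed initial law has density process $Z=1+\int H\,dW$ and Girsanov drift $\beta=H/Z$. When its entropy is finite, $\mathrm{KL}(P\|R)=\frac12\mathbb E^P\int|\beta|^2dt$ (Föllmer, 1985). So the cost is $\kappa\,\mathrm{KL}(P\|R)+F(P)$, with
$$
F(P)=\mathbb E^R\int_0^TZ_t\,\ell(t,X_t,H_t/Z_t)\,\mathbf 1_{Z_t>0}\,dt.
$$
Set $F=\infty$ for all other laws.

The pair $(Z,H)$ is affine in $P$, and the perspective of a convex function is convex. So $F$ is convex. If $P^n\to P$ in total variation, Doob's inequality gives $Z^n\to Z$ uniformly in probability. Since these martingales are continuous, $\int|H^n-H|^2dt\to0$ in probability. Fatou's lemma along a subsequence gives lower semicontinuity. ∎

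**Proof of Proposition 4.1.** Let $y=\psi(1)-\psi(0)$. Equation (4.5) gives $f_t(1)-f_t(0)=ye^{-\bar Q(T-t)}$. Solving the forward equation then gives
$$
p(y):=\rho_T(1)-\tfrac12=\frac{\bar Q}2\int_0^Te^{-\bar Qs}\tanh\Big(\frac{\bar Qye^{-\bar Qs}}{2\varepsilon}\Big)ds.
$$
The function $p$ is odd and strictly increasing, so $\rho_k\to\pi$ if and only if $y_k\to0$. The iteration is the real-analytic map
$$
y\mapsto y-\eta\varepsilon\log\frac{1+2p(y)}{1-2p(y)}.
$$
Its derivative at zero is $1-\frac12\eta\bar Q(1-e^{-2\bar QT})<-1$. An orbit can therefore converge to zero only by hitting it. The iterated preimages of zero form a countable set. ∎

**Proof of Theorem 4.2.** By data processing and Pinsker's inequality, (d) implies (a). Under (a), (4.3) makes the increments summable, so $\psi_k$ converges and the limit gives (b). Gibbs probabilities are bounded below on a finite model, so (b) implies (c).

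Assume (c). Let $\mathcal N$ be the space of $\xi$ for which $\langle\xi,\rho_P\rangle$ does not depend on the policy. The dual objective $d$ is invariant under translation by $\mathcal N$.

We first show that $\sup_P\langle\xi,\rho_P-\pi\rangle>0$ for $\xi\notin\mathcal N$. Let $v$ solve $\partial_tv+\max_u\mathcal G^uv=0$ with $v_T=\xi$. Then
$$
\langle\xi,\rho_{P^q}\rangle=\langle v_0,\pi\rangle-\mathbb E^q\int_0^T\Big(\max_u\mathcal G^uv_t-\int\mathcal G^uv_t\,q_t(du)\Big)(X_t)\,dt.
$$
If the supremum is zero, the policy in (c) is a maximizer. It charges every state and action at all times, so $\mathcal G^uv_t$ does not depend on $u$. Hence $\xi\in\mathcal N$.

By homogeneity and compactness of the unit sphere in $\mathcal N^\perp$, and since $J$ is bounded, there are constants $a>0$ and $C$ with
$$
d(\psi)\le C-a\operatorname{dist}(\psi,\mathcal N).
$$
So the convex set $\{d\ge d(0)\}$ is compact modulo $\mathcal N$.

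Next, differentiate (4.5) with respect to its terminal value. This gives $\nabla d(\psi)=\pi-\rho_{P_\psi}$ and
$$
-\nabla^2d(\psi)[\xi,\xi]=\frac1\varepsilon\,\mathbb E^{q^f}\int_0^T\operatorname{Var}_{u\sim q^f_t}\big(\mathcal G^uv_t(X_t)\big)\,dt,
$$
where now $v_t(x)=\mathbb E^{q^f}[\xi(X_T)\mid X_t=x]$. If this vanishes, then $v_t(X_t)$ is a martingale under every policy, so $\xi\in\mathcal N$.

Thus $d$ is strongly concave modulo $\mathcal N$ on $\{d\ge d(0)\}$, a set that contains all the iterates. Theorem 4.1(ii) gives $\max d=J(P^*)$. Therefore, for some $C_1,C_2<\infty$,
$$
D_k(P^*)=\max d-d(\psi_k)\le C_1\|\rho_k-\pi\|^2\le C_2\,\mathrm{KL}(\pi\|\rho_k).
$$
The cap is inactive, so $b_k=0$ in (3.3), and $D_k(P^*)-D_{k+1}(P^*)\ge\kappa\,\mathrm{KL}(\pi\|\rho_k)$. Hence $D_k(P^*)$ decays geometrically, and (2.1) gives (d). ∎
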